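# Equivalence query learning of DNF with depth-3 hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many equivalence queries are needed to learn DNF formulas when each hypothesis must be a depth-3 circuit of bounded size. Computation time is unrestricted, and there are no membership queries. Fix $\alpha>0$ and an integer $t\ge1$, and let the target be a DNF formula on $n$ variables with at most $s=\lfloor n^\alpha\rfloor$ occurrences of literals. Hypotheses of size $O(n^2s^t)$ suffice to learn with $O(sn^{1/t}\log n)$ queries. We prove that $sn^{1/t}/\mathrm{polylog}(n)$ queries are necessary, even for randomized learners, as long as the hypotheses have size at most $n^2s^{t+1}/\mathrm{polylog}(n)$. Thus, for polynomial size bounds above $n^2s$, the query complexity is a step function of the size, up to polylogarithmic factors in the heights and positions of the steps. It follows that the depth-4 hypotheses with which Bshouty and Hellerstein match the halving algorithm cannot be replaced by depth-3 hypotheses of any polynomial size. We also give, for every fixed $d\ge2$, a class of parity functions that is learnable with polylogarithmically many polynomial-size hypotheses of depth $d+2$, but requires $n^{\Omega(1)}$ polynomial-size hypotheses of depth $d+1$.

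## 1 Introduction

Suppose that we wish to identify an unknown function from a finite class $C$ by proposing hypotheses and receiving counterexamples. If any hypothesis is permitted, the halving algorithm succeeds after at most $\log|C|$ counterexamples [2, 10]. Its hypotheses, however, are majority votes over what may be exponentially many functions. How many more counterexamples do we need if the hypotheses must be small and shallow?

We study this question for DNF formulas on $n$ variables of *length* at most $s$, where the length counts occurrences of literals. For this class $\log|C|=O(s\log n)$. Angluin showed that polynomially many DNF hypotheses of polynomial size do not suffice [3], and Hellerstein, Kletenik, Sellie, and Servedio studied what larger DNF hypotheses can do [8]. At depth 3 the situation changes. Bshouty, Cleve, Gavaldà, Kannan, and Tamon [4] (see also [9]) learn any class $C$ of polynomial-size DNF formulas with $O(n\log|C|)$ polynomial-size hypotheses of depth 3. The extra factor of $n$ rules out *attribute-efficient* learning, in which the number of queries must be sublinear in the number of irrelevant variables. Bshouty and Hellerstein removed this factor by moving to depth 4 [5, Corollary 1].

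Bshouty and Hellerstein also proved a lower bound: learning a single unknown variable takes $\Omega(\sqrt{n/\log n})$ polynomial-size hypotheses of depth 2. That bound does not say whether a fourth level is needed for DNF. We know of no earlier lower bound for learning DNF with arbitrary polynomial-size depth-3 hypotheses, beyond those that hold for unrestricted hypotheses.

We determine the cost of doing without the fourth level. In Section 3 we observe that, for each fixed integer $t\ge1$, a version of Ajtai's amplifier [1] gives an algorithm making $O(sn^{1/t}\log n)$ queries with depth-3 hypotheses of size $O(n^2s^t)$. One might expect intermediate sizes to give intermediate savings. Our main result, in Section 4, is that they do not. When $s$ is a fixed power of $n$, the bound $sn^{1/t}$ cannot be improved by more than a polylogarithmic factor until the size comes within a polylogarithmic factor of $n^2s^{t+1}$. For example, the factor of $n$ in the algorithm of Bshouty et al. is essentially unavoidable up to size about $n^2s^2$, where it drops to $\sqrt n$. No polynomial size bound reduces it to $n^{o(1)}$.

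In Section 5 we consider greater depths. For each fixed $d\ge2$, parities of at most $\lfloor\log n\rfloor^{d-1}$ variables can be learned with $O(\log^d n)$ polynomial-size hypotheses of depth $d+2$. We show that at depth $d+1$ they require $n^{\Omega(1)}$ polynomial-size hypotheses.

The closest earlier techniques come from lower bounds for approximate majority. Viola proved a lower bound for depth-3 circuits of small bottom fan-in [12], and our Lemma 2 is a blockwise variant of his argument. He then used the switching lemma to show that removing randomness from a constant-depth circuit can require two additional levels [13]. Section 5 is a learning counterpart of that theorem, proved by the same route. Cook obtained superquadratic depth-3 lower bounds for approximate majority [6]. Like ours, his argument shows that the DNF formulas below the output gate must be both large and numerous. Our adversaries are in the tradition of Angluin's approximate fingerprints [3]. The new work in Section 4 lies in locating the thresholds $n^2s^{t+1}$, and in making the loss of $n^{1/t}$ multiply the entire cost $s$ of learning.

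## 2 Definitions

Logarithms are to base 2, except for $\ln$, and $[k]=\{1,\ldots,k\}$. The notation $\tilde\Theta$ suppresses factors of $(\log n)^{O(1)}$. Hidden constants may depend on parameters that are declared to be fixed.

A *circuit* has literals as inputs, and AND and OR gates of unbounded fan-in. Its *size* is its number of wires, and its *depth* is the largest number of gates on a path. A *formula* is a circuit whose gates have fan-out at most one. Our upper bounds use formulas, and our lower bounds hold for circuits.

A *term* is a conjunction of literals on distinct variables. We write $\mathrm{DNF}_{n,s}$ for the class of functions on $n$ variables having a DNF formula of length at most $s$. Counting formulas gives $\log|\mathrm{DNF}_{n,s}|=O(s\log n)$.

In an *equivalence query*, the learner presents a hypothesis $h$. If $h$ computes the target $f$, the teacher says "yes" and learning ends. Otherwise the teacher returns an assignment $y$ with $h(y)\ne f(y)$, which may depend on the target and on the history. The learner knows the target class and has unlimited computation time. A randomized algorithm *learns with $q$ queries* if, for every target in the class and every teacher, it hears "yes" within $q$ queries with probability at least $2/3$.

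Let $\mathrm{EQ}_3(n,s,S)$ be the least worst-case number of queries with which a deterministic algorithm learns $\mathrm{DNF}_{n,s}$, using hypotheses of depth at most 3 and size at most $S$.

We will divide the variables into disjoint *blocks*. If $a$ and $x$ are assignments and $U$ is a set of blocks, then $a_{U\leftarrow x}$ is the assignment that equals $x$ on the blocks in $U$ and equals $a$ elsewhere.

Finally, convexity of $z\mapsto\theta^z$ gives

$$1-(1-\theta)z\ \ge\ \theta^z\qquad(0<\theta\le1,\ 0\le z\le1).\tag{1}$$

## 3 Upper bounds with shallow hypotheses

Following [4], call $h$ *$\delta$-good* for a set $H$ of functions if, on every assignment, $h$ agrees with at least a $\delta$ fraction of $H$. Suppose a learner always presents a hypothesis that is $\delta$-good for the members of $C$ consistent with the answers so far. Each counterexample then eliminates at least a $\delta$ fraction of those members, so the learner makes at most $1+\delta^{-1}\ln|C|$ queries.

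The next lemma is Ajtai's construction [1] with an adjustable bottom fan-in, applied as in [4, 5].

**Lemma 1** *Let $H$ be a nonempty set of Boolean functions on $n$ variables, let $t\ge1$ be an integer, and let $\delta=\frac12(4n+8)^{-1/t}$. Then $H$ has a $\delta$-good hypothesis of the form*

$$h=\bigwedge_{i=1}^{n+2}\ \ \bigvee_{j=1}^{2^{t+1}(n+2)}\ \ \bigwedge_{k=1}^{t}f_{ijk},\qquad f_{ijk}\in H.$$

**Proof:** Choose the $f_{ijk}$ independently and uniformly from $H$. Let $P(x)$ be the fraction of $H$ that accepts $x$. It suffices that $h(x)=0$ whenever $P(x)<\delta$, and that $h(x)=1$ whenever $P(x)>1-\delta$.

In the first case, each disjunction is true with probability at most $2^{t+1}(n+2)\delta^t=1/2$. Hence $\Pr[h(x)=1]\le2^{-n-2}$. In the second case $P(x)\ge1/2$, so each disjunction is false with probability at most $e^{-2(n+2)}$. Hence $\Pr[h(x)=0]\le2^{-n-2}$. A union bound over $x$ completes the proof. $\Box$

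A conjunction of $t$ DNF formulas of length at most $s$ can be multiplied out into a DNF formula of length at most $ts^t$. Since $1/\delta\le24n^{1/t}$, we obtain the following theorem.

**Theorem 1** *For all positive integers $n,s,t$, every nonempty class $C\subseteq\mathrm{DNF}_{n,s}$ can be learned with at most $1+24n^{1/t}\ln|C|$ equivalence queries, using depth-3 formulas of size $O(t2^tn^2s^t)$.*

For a fixed $k\ge1$, the choice $t=\lceil k\log n/\log(2s)\rceil$ gives $O(s^{1+1/k}\log n)$ queries with hypotheses of size polynomial in $n$ and $s$. So depth 3 is enough for attribute-efficient learning of DNF, with the exponent of $s$ as close to 1 as we like. The next section shows that this exponent cannot equal 1.

Lemma 1 also recovers the depth-4 bound of [5]. Take $t=\lceil\log n\rceil$, so that $\delta\ge1/48$. Apply the lemma to the negations of the members of $H$, and negate the result. This gives a $\delta$-good hypothesis that is a polynomial-size OR-AND-OR formula over members of $H$. Therefore *any class $C$ of polynomial-size depth-$d$ formulas with OR output gates can be learned with $O(\log|C|)$ polynomial-size hypotheses of depth $d+2$.*

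## 4 Negative result for depth-3 hypotheses

The idea of the lower bound is as follows. The target is a sparse random selection from a large family of terms. An assignment that satisfies many terms of the family is almost certainly positive, and one that satisfies few is probably negative. We show that a small depth-3 circuit must reject an assignment of the first kind or accept one of the second kind. Either error gives a counterexample that reveals little about the target.

We begin with a general lemma. It says that if a random perturbation of $a$ falsifies a DNF formula, then a few blocks of the perturbation almost always suffice to falsify it.

**Lemma 2** *Let $a$ be an assignment, and let $x$ be a random assignment whose blocks are independent. Let $D$ be a DNF formula whose terms have at most $w$ literals, where $w\ge1$. Suppose that for all but at most $m$ terms $T$ of $D$, the probability that $x$ agrees with $a$ on all variables of $T$ is at least $\pi$, where $0<\pi\le1$. Then, with probability at least $1-e^{-w}$, either $D(x)=1$, or $D(a_{U\leftarrow x})=0$ for some set $U$ of at most $wm+2w^2/\pi$ blocks.*

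**Proof:** Call a term *ordinary* if it satisfies the probability bound. Start with $U=\emptyset$ and repeat the following steps, revealing $x$ only on the blocks in $U$.

1. If $D(a_{U\leftarrow x})=0$, stop.
2. Select the first term $T$ satisfied by $a_{U\leftarrow x}$, and add to $U$ every block containing a variable of $T$.
3. If $T(x)=1$, stop.

If the procedure continues after selecting $T$, then $T$ is false on all later assignments $a_{U\leftarrow x}$, because these agree with $x$ on its variables. So no term is selected twice, and the procedure stops.

At the moment $T$ is selected, the unrevealed blocks of $x$ still have their original distribution. If $x$ agrees with $a$ on the unrevealed variables of $T$, then $T(x)=1$. Thus selecting an ordinary term leads to a stop in Step 3 with conditional probability at least $\pi$.

Let $M=\lceil w/\pi\rceil\le2w/\pi$. The probability that more than $M$ ordinary terms are selected is at most $(1-\pi)^M\le e^{-w}$. Otherwise $|U|\le w(m+M)$ when the procedure stops. $\Box$

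**Construction** Fix $\alpha>0$ and an integer $t\ge1$. Let $s=\lfloor n^\alpha\rfloor$, and assume throughout that $n$ is sufficiently large. Put

$$w=\lceil2\ln(32n^2s^{t+1})\rceil,\qquad b=\left\lfloor\log\frac{s}{256w^2}\right\rfloor,\qquad N=\left\lfloor\frac n{b+w^2}\right\rfloor,\qquad m=\frac N{16w^2},$$

$$K=b^{w/(b-1)},\qquad\theta=\left(\frac{16w^2K}{N}\right)^{1/t},\qquad S_0=\frac{m^2}8\left(\frac{2^b}{2b}\right)^{t+1}.$$

Both $b$ and $w$ are $\Theta(\log n)$, so $K$ is polylogarithmic in $n$. Hence

$$2^b=\tilde\Theta(s),\qquad1/\theta=\tilde\Theta(n^{1/t}),\qquad S_0=\tilde\Theta(n^2s^{t+1}).\tag{2}$$

We will also use

$$6\le b\le w,\qquad S_0e^{-w/2}\le\tfrac1{32},\qquad2^{-w}\le\theta\le\tfrac12,\qquad\theta N\ge16w^2K.\tag{3}$$

Form $N$ blocks of $b+w^2$ variables each. The leftover variables are set to 0 in every assignment we consider, and we substitute these values into every hypothesis. In each block, $b$ variables form the *key*. The remaining variables are *flags*, arranged in $w$ rows of $w$. A key is *odd* or *even* according to its number of ones.

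A *site* is a pair $(i,u)$, where $i\in[N]$ and $u\in\{0,1\}^b$ is odd. An assignment *visits* this site if its $i$th key is $u$. Each site has $G=w^w$ *elementary terms*, one for each way of choosing a flag from every row of block $i$. The term asserts that the $i$th key equals $u$ and that the chosen flags are 1. It has $b+w$ literals.

**Definition:** The *load* of an assignment is the number of elementary terms it satisfies, divided by $G$. A block is *rich* if its key is odd and each of its rows has exactly one flag equal to 0. An assignment is *heavy* if it has at least $N/4$ rich blocks. It is *light* if its load is at most $9\theta N$.

A block contributes at most 1 to the load, and contributes 0 if its key is even. A rich block contributes $(1-1/w)^w\ge1/4$. A block with at most $w^2/2$ flags equal to 1 contributes at most $2^{-w}$, by the inequality of arithmetic and geometric means.

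The next lemma is the main step, and its proof accounts for the factors in $n^2s^{t+1}$. To separate heavy from light assignments, a circuit needs terms that read $t+1$ entire keys, and covering the possible values of those keys takes about $s^{t+1}$ terms. A useful DNF formula needs about $n$ such groups of terms. The flags force the circuit to contain about $n$ such formulas, since any smaller number of them can be satisfied at almost no cost in load.

**Lemma 3** *Let $E$ be a set of at most $N2^b/64$ sites, and let $h$ be a circuit of depth at most 3 and size at most $S_0$. Then there is an assignment $y$, visiting no site of $E$, such that either $y$ is heavy and $h(y)=0$, or $y$ is light and $h(y)=1$.*

**Proof:** Suppose instead that, among the assignments visiting no site of $E$, the circuit accepts all heavy ones and rejects all light ones.

According to the type of the output gate, either $h$ or $\neg h$ is a conjunction of at most $S_0$ DNF formulas, which we call its *constituents*. Together they contain at most $S_0$ occurrences of terms with two or more literals, since each such occurrence corresponds to a wire.

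Make the following choices independently for each block $i$. Choose a uniformly random odd key $u_i$ and a uniformly random $j_i\in[b]$, and let $v_i$ be $u_i$ with bit $j_i$ flipped. In each row, set one uniformly random flag to 0 and the others to 1. Let $\phi$ denote the resulting setting of all the flags.

Call block $i$ *barred* if $(i,u_i)\in E$. The expected number of barred blocks is $|E|/2^{b-1}\le N/32$. Let $B$ be the set of assignments in which

- the $i$th key is $u_i$ or $v_i$ for each $i$, and is $v_i$ if block $i$ is barred, and
- every flag that is 0 in $\phi$ is 0.

No member of $B$ visits a site of $E$.

Call a term *long* if it has more than $w$ key literals or more than $w^2/2$ positive flag literals. The pair $\{u_i,v_i\}$ is a uniformly random edge of the $b$-dimensional cube. So the probability that one of its endpoints satisfies $k$ given literals on the $i$th key is

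$$(1+k/b)\,2^{-k}\le e^{-k/2}.$$

The probability that $k$ given flags in one row are all 1 in $\phi$ is $1-k/w\le e^{-k/w}$. Multiplying over blocks or over rows, a long term is satisfied somewhere in $B$ with probability at most $e^{-w/2}$. By (3), the following event fails with probability at most $1/32$.

(i) No long term of any constituent is satisfied by a member of $B$.

*Case 1: $h$ is the conjunction of the constituents.*

Call a term *deep* if it prescribes the entire key in at least $t+1$ blocks. Call it *close* if it is deep and, in every block $i$ where it prescribes the entire key, that key is within Hamming distance 1 of $u_i$. A deep term that is not close is false throughout $B$. At most $b$ odd keys lie within distance 1 of a given key, so a deep term is close with probability at most $(2b/2^b)^{t+1}$. The expected number of occurrences of close terms is therefore at most $m^2/8$.

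Call a constituent *large* if it has more than $m$ close terms. By Markov's inequality, the next two events fail with probabilities at most $1/8$ and $1/16$.

(ii) At most $m$ constituents are large.

(iii) At most $N/2$ blocks are barred.

We first arrange to satisfy the large constituents. Let $a$ initially have flags $\phi$, key $u_i$ in each unbarred block $i$, and key $v_i$ in each barred block $i$. Let $W=\emptyset$. Process the large constituents $D$ in a fixed order, as follows.

1. Choose the first term $T$ of $D$ that is not long and is satisfied by the current $a$. If there is none, skip $D$.
2. Consider each block outside $W$ in which $T$ has a key literal or a positive flag literal. In $a$, set to 0 all flags of that block except those occurring positively in $T$. Add the block to $W$.

Keys never change, flags change only from 1 to 0, and a block already in $W$ is never altered. Hence $a$ stays in $B$, and the final $a$ satisfies every chosen term. Each block of $W$ has at most $w^2/2$ flags equal to 1.

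Each constituent adds at most $w+w^2/2\le w^2$ blocks to $W$. If (i)–(iii) hold, then $|W|\le mw^2=N/16$, and $a$ has at least $7N/16$ rich blocks at every stage. In that case $a$ is always heavy, so $h(a)=1$. By (i), no large constituent is skipped.

From now on $a$ denotes the final assignment. Form $x\in B$ from $a$ as follows. In each block that is neither barred nor in $W$, independently replace $u_i$ by $v_i$ with probability $1-\theta$. By Markov's inequality, the next event fails with probability at most $1/8$.

(iv) At most $8\theta N$ blocks outside $W$ have odd keys in $x$.

Now condition on all the $u_i$, on $\phi$, and on the $j_i$ of the barred blocks. This determines the close terms, the large constituents, $a$, and $W$. The remaining $j_i$ are still independent and uniform, so the blocks of $x$ are independent.

The probability that $x$ agrees with $a$ on $k$ given bits of one key is at least $1-(1-\theta)k/b$. For $k=b$ this equals $\theta$. For $k\le b-1$ it is at least

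$$1-k/b\ \ge\ b^{-k/(b-1)},$$

by (1) with $1/b$ in place of $\theta$ and $z=k/(b-1)$. Thus, for a term that is neither long nor deep, $x$ agrees with $a$ on all its variables with probability at least

$$\pi=\theta^t/K=16w^2/N.$$

For each constituent $D$ that is not large, form $D'$ by deleting the long terms, deleting the deep terms that are not close, and substituting the flags of $a$. The terms of $D'$ have at most $w$ literals, and at most $m$ of them come from deep terms. So Lemma 2 applies, with $wm+2w^2/\pi\le3N/16$. Taking a union bound over constituents and then removing the conditioning, we find that the next event fails with probability at most $S_0e^{-w}\le1/32$.

(v) For each constituent $D$ that is not large, either $D'(x)=1$, or $D'(a_{U\leftarrow x})=0$ for some $U$ with $|U|\le3N/16$.

The five failure probabilities sum to at most $3/8$. Fix an outcome in which (i)–(v) all hold. By (i), $D'$ agrees with $D$ on every member of $B$ having the same flags as $a$.

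The load of $x$ is at most $8\theta N+2^{-w}|W|\le9\theta N$. So $x$ is light, and $D(x)=0$ for some constituent $D$. Since $x$ agrees with $a$ on all flags and on all keys in $W$, it satisfies every chosen term. Therefore $D$ is not large.

By (v), $D(y)=0$ for some $y=a_{U\leftarrow x}\in B$ with $|U|\le3N/16$. Then $h(y)=0$. But $y$ has at least $7N/16-3N/16=N/4$ rich blocks, so it is heavy. This is a contradiction.

*Case 2: $\neg h$ is the conjunction of the constituents.*

Let $a$ have keys $v_i$ and flags $\phi$. Form $x\in B$ by replacing $v_i$ with $u_i$, independently with probability $1/2$, in each unbarred block. The expected number of even keys in $x$ is at most $N/2+N/64$. By Markov's inequality, $x$ fails to be heavy with probability at most $\frac{33}{64}\cdot\frac43=\frac{11}{16}$.

Condition on all the $v_i$ and on $\phi$. The $j_i$ remain independent and uniform, and whether block $i$ is barred now depends only on $j_i$. So the blocks of $x$ are independent, and each key bit differs from its value in $a$ with probability at most $1/(2b)$. Consider a term that is not long and has $k_i$ literals on the $i$th key. By (1), $x$ agrees with $a$ on its variables with probability at least

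$$\prod_i\left(1-\frac{k_i}{2b}\right)\ \ge\ 2^{-w/b}\ \ge\ 1/K.$$

Delete the long terms from each constituent, substitute $\phi$, and apply Lemma 2 with $\pi=1/K$ and no exceptional terms. Its conclusion holds for all constituents except with probability at most $1/32$.

Since $\frac{11}{16}+\frac1{32}+\frac1{32}<1$, there is an outcome in which this happens, (i) holds, and $x$ is heavy. Then $h(x)=1$, so some constituent is false at $x$. That constituent is also false at some $y=a_{U\leftarrow x}\in B$ with $|U|\le2w^2K\le\theta N$. Hence $h(y)=1$. But $y$ has at most $\theta N$ odd keys, so it is light. This is again a contradiction. $\Box$

The set $E$ in Lemma 3 lets a teacher avoid the parts of the target that have already been exposed. We can therefore apply the lemma repeatedly, until a constant fraction of all sites has been used.

**Theorem 2** *For every fixed $\alpha>0$ and integer $t\ge1$ there is a constant $A$ such that the following holds for all sufficiently large $n$, with $s=\lfloor n^\alpha\rfloor$. Every deterministic or randomized equivalence query algorithm that learns $\mathrm{DNF}_{n,s}$, using circuits of depth at most 3 and size at most $n^2s^{t+1}/\log^A n$, needs at least $sn^{1/t}/\log^A n$ queries. This remains true if the target is promised to have terms of $O(\log n)$ literals.*

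**Proof:** Let $q=\lfloor2^{b-15}/\theta\rfloor$. By (2), it suffices to show that $q$ hypotheses of size at most $S_0$ are not enough. We may assume that the learner keeps presenting such hypotheses until it hears "yes," even if the answers it receives are inconsistent.

Form a set $F$ by including each elementary term independently with probability $p=32w/(NG)$. Let $f$ be the disjunction of the terms in $F$. The expectation of $|F|$ is $16w2^b$, so with probability at least $7/8$,

$$|F|\le128w2^b.\tag{4}$$

In that case the length of $f$ is at most $(b+w)|F|\le256w^22^b\le s$.

The teacher gradually *examines* elementary terms to see whether they belong to $F$. At any time, let $E$ consist of the sites that have an examined term belonging to $F$, together with the sites that have more than $G/8$ examined terms. The teacher performs $2q$ *trials*, stopping early if $|E|>N2^b/64$.

In a trial, the teacher takes the first assignment $y$ that satisfies Lemma 3 for the current $E$ and the pending hypothesis $h$.

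- If $y$ is heavy and $h(y)=0$, the teacher returns $y$ without examining anything. The trial is *faulty* if $f(y)=0$.
- If $y$ is light and $h(y)=1$, the teacher examines all elementary terms satisfied by $y$. If none belongs to $F$, it returns $y$. Otherwise the trial is *wasted*, and $h$ remains pending.

The history depends only on the learner's coins and on the status of the examined terms. Conditioned on the history, the unexamined terms therefore still belong to $F$ independently with probability $p$.

In a trial of the first kind, each rich block of $y$ visits a site outside $E$. It thus satisfies at least $G/4-G/8=G/8$ unexamined terms. In total $y$ satisfies at least $NG/32$ unexamined terms, and the trial is faulty with probability at most $(1-p)^{NG/32}\le e^{-w}$. Since $q\le sn$, the probability that any trial is faulty is at most $2qe^{-w}=o(1)$.

In a trial of the second kind, $y$ satisfies at most $9\theta NG$ elementary terms. Those already examined are not in $F$, because $y$ visits no site of $E$. So the trial is wasted with probability at most $9\theta NGp=288\theta w$. By Markov's inequality, more than $q$ trials are wasted with probability at most $576\theta w=o(1)$.

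If (4) holds, the teacher never stops early, since throughout the trials

$$|E|\ \le\ |F|+\frac{2q\cdot9\theta NG}{G/8}\ \le\ 128w2^b+\frac{144}{2^{15}}N2^b\ \le\ \frac{N2^b}{64}.$$

Thus, with probability at least $7/8-o(1)$, inequality (4) holds and the first $q$ queries all receive correct counterexamples. By averaging, there is a fixed $F$ satisfying (4) for which this has probability greater than $1/2$ over the learner's coins.

For this target, follow the above strategy as long as it supplies correct answers, and answer correctly in any manner thereafter. This is a legal teacher. Against it, the learner hears "yes" within $q$ queries with probability less than $1/2$. $\Box$

Theorems 1 and 2 match except within polylogarithmic factors of the thresholds $n^2s^t$. Taking $t=\lfloor c\rfloor$ in both gives the following.

**Corollary 1** *Fix $\alpha>0$ and a non-integer $c>1$, and let $s=\lfloor n^\alpha\rfloor$. Then*

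$$\mathrm{EQ}_3(n,\,s,\,n^2s^c)=\tilde\Theta\!\left(s\,n^{1/\lfloor c\rfloor}\right).$$

Every polynomial in $n$ is eventually below the size bound of Theorem 2 for some fixed $t$. So the depth in Corollary 1 of [5] is optimal.

**Corollary 2** *Fix $\alpha>0$, and let $C=\mathrm{DNF}_{n,\lfloor n^\alpha\rfloor}$. For every polynomial bound on hypothesis size there is an $\epsilon>0$ such that learning $C$ with depth-3 hypotheses takes $\Omega(n^\epsilon\log|C|)$ equivalence queries. With depth-4 hypotheses of a suitable polynomial size, $O(\log|C|)$ queries suffice.*

We note that the tightness in Corollary 1 relies on measuring a target by its length. Theorem 2 also applies to the larger class of DNF formulas with $s$ terms. For that class, however, Theorem 1 gives $O(sn^{1+1/t})$ queries, and we do not close the resulting gap.

## 5 Hypotheses of greater depth

Fix $d\ge2$, and let $r=\lfloor\log n\rfloor^{d-1}$. Let $P_d$ be the class of parities of at most $r$ of the $n$ variables.

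Such a parity is computed by a tree of depth $d-1$ whose gates are parities of at most $\lfloor\log n\rfloor$ inputs. Write the gates on successive levels alternately in DNF and CNF, and merge adjacent gates of the same type. The result is a polynomial-size depth-$d$ formula with an OR output gate. By the last paragraph of Section 3, $P_d$ can be learned with $O(r\log n)$ polynomial-size hypotheses of depth $d+2$.

We show that with one level less, no bound polynomial in $r$ and $\log n$ is possible. The corresponding statement for $d=1$, where $r=1$, is the lower bound of Bshouty and Hellerstein for single variables [5, Theorem 5].

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise gives it a uniformly random value. We use Håstad's switching lemma in its decision tree form.

**Lemma 4** [7, 11] *Let $g$ be computed by a DNF or CNF formula with at most $k$ literals in each term or clause. After a $p$-random restriction, the probability that $g$ has decision tree depth at least $w$ is at most $(5pk)^w$.*

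**Theorem 3** *For every $d\ge2$ there is a $\gamma_d>0$ such that the following holds for every fixed $c\ge1$ and all sufficiently large $n$. Every deterministic or randomized equivalence query algorithm that learns $P_d$, using circuits of depth at most $d+1$ and size at most $n^c$, needs at least $n^\epsilon$ queries, where $\epsilon=\gamma_d/c^{d-1}$.*

**Proof:** The parameters in this proof are independent of those in Section 4. Form $N=\lfloor n/r\rfloor$ blocks of $r$ variables, and let $f_i$ be the parity of block $i$. Put

$$w=\lceil(c+1)\log n\rceil,\qquad\mu=\frac r{10^{d-1}w^{d-2}},\qquad\beta=\lceil\mu/2\rceil,\qquad\theta=N^{-\beta/(2w)}.$$

We claim that for every permitted hypothesis $h$, there is an assignment $y$ on which $h$ agrees with at most

$$N\left(2e^{-\mu/8}+2\theta+2w^2N^{-1/2}\right)\tag{5}$$

of the functions $f_i$.

Apply a $\frac1{10}$-random restriction to $h$, followed by $d-2$ successive $\frac1{10w}$-random restrictions. A gate of height 1 is a DNF or CNF formula of width 1. A gate whose inputs have decision trees of depth at most $w$ is a DNF or CNF formula of width at most $w$. Apply Lemma 4 to the gates of height $i$ at the $i$th restriction. Except with probability $O(n^c2^{-w})=o(1)$, all gates of height at most $d-1$ end with decision tree depth at most $w$.

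When this happens, one of $h$ and $\neg h$ restricts to a conjunction of at most $n^c$ DNF formulas of width at most $w$. Call this conjunction $h'$, and let $z$ be the value that $h$ takes where $h'=1$.

The expected number of free variables in a block is $\mu$. Call a block *live* if it has at least $\beta$ free variables. By a Chernoff bound and Markov's inequality, with probability at least $1/2$ all but at most $2Ne^{-\mu/8}$ blocks are live. Fix a restriction with this property for which $h'$ exists. Extend it so that exactly $\beta$ variables remain free in each live block, and no others remain free.

Let $a$ be an assignment to the free variables that gives every live block parity $z$. Form $x$ by flipping one uniformly random free variable in each live block, independently with probability $1-\theta$. If a term has $k_i$ literals in block $i$, with $\sum_ik_i\le w$, then by (1), $x$ agrees with $a$ on its variables with probability

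$$\prod_i\left(1-(1-\theta)k_i/\beta\right)\ \ge\ \theta^{w/\beta}=N^{-1/2}.$$

Apply Lemma 2, with $m=0$ and $\pi=N^{-1/2}$, to each DNF formula of $h'$. With probability at least $\frac12-n^ce^{-w}>0$, its conclusion holds for all of them, and at most $2\theta N$ live blocks have parity $z$ in $x$. Fix such an $x$.

If $h'(x)=1$, then $h(x)=z$, and we take $y=x$. Otherwise Lemma 2 gives an assignment $y$ with $h'(y)=0$ that differs from $a$ in at most $2w^2\sqrt N$ blocks. Among the live blocks, only these can have parity $h(y)=1-z$. In both cases, adding the blocks that are not live proves the claim.

Up to factors depending only on $d$, we have $\mu=\Theta(c^{2-d}\log n)$ and $\beta/w=\Theta(c^{1-d})$. Hence, for a suitable $\gamma_d$, the quantity (5) is at most $Nn^{-2\epsilon}$.

Choose the target uniformly from $f_1,\ldots,f_N$. Consider the run in which each hypothesis is answered with the assignment $y$ given by the claim. This run does not depend on the target. With probability at least $1-n^{-\epsilon}$, its first $\lfloor n^\epsilon\rfloor$ answers are all correct counterexamples. Fixing a target and a legal teacher as at the end of the proof of Theorem 2 completes the proof. $\Box$
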